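\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dC}{d_{\mathsf{C}}}
\newcommand{\dTV}{d_{\mathsf{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
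\newcommand{\vol}{\mathsf{vol}}
\allowdisplaybreaks

\title{Optimal Berry--Esseen bounds for Markov chain induced martingales\\ with application to temporal difference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of the Gaussian approximation over convex sets for bounded $d$-dimensional martingales induced by a Markov chain with spectral gap $1-\lambda$. If the $n$ standardized increments have norm at most $M$, and the initial law has relative entropy $H$ with respect to the stationary law, the error is at most a universal constant times
\[
M\sqrt{\frac{d}{(1-\lambda)n}}+\frac{M^2H}{(1-\lambda)n}.
\]
This improves the $n^{-1/4}\log n$ bound of Wu, Wei and Rinaldo, under weaker assumptions, and we give matching lower bounds for both terms. The chain need not be reversible, and the increments may vary with time and have singular covariances. The proof rests on a smoothing inequality in which frequencies are confined to a polytope instead of a ball. As an application, we bound the Gaussian approximation error of the linear term of averaged temporal difference (TD) learning.
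\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many procedures in statistics and machine learning, from Monte Carlo integration to policy evaluation in reinforcement learning, use a single trajectory of a Markov chain. Confidence regions for their output rely on a Gaussian approximation, and the usual regions are convex. One would therefore like to know how large the approximation error over convex sets can be, in terms of the length $n$ of the trajectory, the dimension $d$ and the spectral gap $1-\lambda$.

Wu, Wei and Rinaldo \cite{WWR} studied this question for sums $n^{-1/2}\sum_{i\le n}f_i(s_{i-1},s_i)$ whose terms are martingale differences, which they named \emph{Markov chain induced martingales}. When the standardized terms have norm at most $M$, their Theorem 3.2 bounds the error by $Md^{3/4}\{(1-\lambda)n\}^{-1/4}$, up to logarithms and a factor depending on the initial law. Two neighboring problems have seen progress since then. For independent summands, Zhilova \cite{Zhilova} proved a bound of order $M\sqrt{d/n}$ and showed that it is optimal. For martingales whose terminal quadratic variation is deterministic, Wu \cite{Wu} obtained the order $Md^{5/4}n^{-1/2}\log^3(en)$. Neither result covers Markov chain induced martingales, whose quadratic variation is random. In this paper we find the optimal rate for that class.

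\paragraph{Summary of the contributions.}
Our first group of results concerns Markov chain induced martingales.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Theorem \ref{thm:main} gives the bound stated in the abstract. In the stationary case it is the optimal bound for independent vectors with $n$ replaced by $(1-\lambda)n$. Theorem \ref{thm:quenched} is a version conditional on the initial state.
\item Theorem \ref{thm:lower} gives lower bounds that match jointly in $n$, $d$, $M$, $\lambda$ and $H$.
\end{itemize}
The second group consists of the tools behind these results, and an application.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Theorem \ref{thm:smooth} is a smoothing inequality over convex sets for an arbitrary bounded random vector. Proposition \ref{prop:transform} supplies the transform estimates that it requires.
\item Corollary \ref{cor:TD} improves the rate for the martingale part of the averaged TD error from $T^{-1/4}\log T$ to $T^{-1/2}$.
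\end{itemize}

\paragraph{Notation.}
For $z,w\in\CC^d$, $|z|$ is the Euclidean norm and $z\cdot w=\sum_az_aw_a$, without conjugation. For a matrix, $\|\cdot\|$ is the spectral norm. The ball of radius $R$ about the origin of $\R^d$ is $\BB_R$. We write $Z$ for a standard Gaussian vector in $\R^d$, $\varphi$ for its density, and $G$ for a vector in $\CC^d$ with density $\pi^{-d}e^{-|z|^2}$. For a function $g$ on $\R^d$, set $g_\sigma=\sigma^{-d}g(\cdot/\sigma)$ and $\widehat g(\xi)=\int e^{\ii\xi\cdot x}g(x)\,dx$. Norms $\|\cdot\|_{L^p}$ refer to Lebesgue measure. Norms $\|\cdot\|_p$ refer to the stationary law of the chain, both for functions of the state and for random variables. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The convex distance is $\dC(X,Y)=\sup_A|\PP(X\in A)-\PP(Y\in A)|$, where $A$ ranges over convex Borel sets. The supremum over all Borel sets is $\dTV(X,Y)$.

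\section{Markov chain induced martingales}\label{sec:setting}

Let $(s_i)_{i\ge0}$ be a Markov chain on a standard Borel space $\cS$, with kernel $P$ and initial law $\nu$. Put $\cP g(s)=\int g(s')P(s,ds')$. We write $\E_s$, $\E_\mu$, $\E_\nu$ for expectations when the chain starts from $s$, $\mu$, $\nu$.

\begin{assumption}\label{as:chain}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The kernel $P$ has a stationary distribution $\mu$.
\item For some $\lambda\in[0,1)$, $\|\cP g\|_2\le\lambda\|g\|_2$ for all $g\in L^2(\mu)$ with $\mu(g)=0$.
\item We have $\nu\ll\mu$ and $\int\log\frac{d\nu}{d\mu}\,d\nu\le H<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:H}
In \cite{WWR} it is assumed that $d\nu/d\mu\in L^p(\mu)$ for some $p\in(1,\infty]$. By Jensen's inequality, our third condition then holds with $H=q\log\|d\nu/d\mu\|_p$, where $1/p+1/q=1$.
\end{remark}

\begin{assumption}\label{as:f}
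The measurable functions $f_1,\dots,f_n:\cS^2\to\R^d$ satisfy $\int f_i(s,s')P(s,ds')=0$ for all $s$. The matrix
\[
\Sigma_n=\frac1n\sum_{i=1}^n\E_\mu\big[f_i(s_0,s_1)f_i(s_0,s_1)^\top\big]
\]
is invertible, and $|\Sigma_n^{-1/2}f_i(s,s')|\le M_i\le M$ for all $i,s,s'$.
\end{assumption}

Such functions arise when an additive functional of the chain is decomposed by means of the Poisson equation, as in Section \ref{sec:TD}. It is convenient to standardize:
\begin{equation}\label{eq:X}
X_i=(n\Sigma_n)^{-1/2}f_i(s_{i-1},s_i),\qquad W_n=\sum_{i=1}^nX_i,\qquad\text{so that}\quad\sum_{i=1}^n\E_\mu[X_iX_i^\top]=I_d.
\end{equation}
Taking traces shows that $M\ge\sqrt d$. Our bounds depend on the size of the martingale over one relaxation time $\tau=(1-\lambda)^{-1}$. With $M_i=0$ for $i>n$, we measure it by
\begin{equation}\label{eq:eps}
\eps^2=\max_{k\ge0}\frac1n\sum_{i=k+1}^{k+\lceil\tau\rceil}M_i^2\ \le\ \frac{2M^2}{(1-\lambda)n}.
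\end{equation}

\section{Main results}

Section \ref{sec:bounds} contains the Berry--Esseen bounds and the lower bounds. Section \ref{sec:general} presents the smoothing inequality and the transform estimates from which the upper bounds follow.

\subsection{Upper and lower bounds for Markov chain induced martingales}\label{sec:bounds}

\begin{theorem}[Berry--Esseen bound over convex sets]\label{thm:main}
Under Assumptions \ref{as:chain} and \ref{as:f},
\begin{equation}\label{eq:main}
\dC\Big(\frac1{\sqrt n}\sum_{i=1}^nf_i(s_{i-1},s_i),\ \mathcal N(0,\Sigma_n)\Big)
\lesssim\eps\sqrt d+\eps^2H
\lesssim M\sqrt{\frac{d}{(1-\lambda)n}}+\frac{M^2H}{(1-\lambda)n}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. To compare with \cite[Theorem 3.2]{WWR}, take a stationary chain and $M_i=M\asymp\sqrt d$. The bound in \cite{WWR} is small when $(1-\lambda)n$ exceeds $d^5$ by logarithmic factors, whereas \eqref{eq:main} tends to zero as soon as $d^2=o((1-\lambda)n)$. For unequal $M_i$, the bound in \cite{WWR} involves $\bar M=(n^{-1}\sum_iM_i^4)^{1/4}$. Our proof also gives
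\begin{equation}\label{eq:Mbar}
\dC(W_n,Z)\lesssim\frac{\bar M\,(d^{1/2}+H^{1/4})}{\{(1-\lambda)n\}^{1/4}},
\end{equation}
which by Remark \ref{rem:H} implies that bound for all $d,n\ge2$.

We next compare with other work. For independent summands, \eqref{eq:main} recovers the order $M\sqrt{d/n}$ that follows from \cite[Theorem 1.1]{Zhilova}. That theorem also allows unbounded summands, as do the third-moment bounds of \cite{Raic,Ling}. The theorem of Wu \cite{Wu} needs a deterministic terminal quadratic variation. One can enforce this by appending increments, as in \cite{WWR}, but the appended part has size about $n^{-1/4}$. Moreover, even for scalar bounded martingales with deterministic terminal quadratic variation, a factor $\log n$ cannot be avoided \cite{Bolthausen}. Its absence from \eqref{eq:main} is due to the Markov structure. Martingales generated by Markov chains have also been studied over rectangles \cite{WLKR} and in Wasserstein distances \cite{ZX}; see \cite{FKS,Bonis} for Wasserstein bounds on general martingales. Finally, the rate $n^{-1/2}$ is classical for a fixed function of a fixed chain in fixed dimension \cite{Nagaev,HP}. In the scalar case it is also known with explicit constants \cite{Kloeckner}, and for uniformly elliptic inhomogeneous chains \cite{DH}. We know of no earlier bound that has the optimal joint dependence on the dimension and the spectral gap.

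We deduce Theorem \ref{thm:main} from the following result, which is proved in Appendix \ref{app:quenched}. Let $\Delta(s)$ denote $\dC(W_n,Z)$ for the chain started at $s$. This is a measurable function of $s$, since for a Gaussian target the supremum may be restricted to polytopes with rational vertices.

\begin{theorem}[Bound conditional on the initial state]\label{thm:quenched}
Under the first two conditions of Assumption \ref{as:chain} and under Assumption \ref{as:f},
\[
\Big(\int_\cS\Delta(s)^2\,\mu(ds)\Big)^{1/2}\lesssim\eps\sqrt d.
\]
\end{theorem}

To state the lower bounds, let $\Delta^\star(n,d,M,\lambda,H)$ be the supremum of $\dC(W_n,Z)$ over all models that satisfy Assumptions \ref{as:chain} and \ref{as:f} with these parameters.

\begin{theorem}[Optimality]\label{thm:lower}
There is a universal constant $C$ such that, if $n\ge Cd$ and $M\ge4\sqrt d$, then
\begin{align}
\Delta^\star(n,d,M,\lambda,0)&\asymp\min\Big\{1,\ M\sqrt{\tfrac{d}{(1-\lambda)n}}\Big\}&&\text{for all }\lambda\in[0,1),\label{eq:lower1}\\
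\Delta^\star(n,d,M,\lambda,H)&\asymp\min\Big\{1,\ M\sqrt{\tfrac{d}{(1-\lambda)n}}+\tfrac{M^2H}{(1-\lambda)n}\Big\}&&\text{for all }\lambda\in[\tfrac12,1),\ H\ge0.\label{eq:lower2}
\end{align}
The implied constants are universal.
\end{theorem}

The examples, given in Appendix \ref{app:lower}, have $\|d\nu/d\mu\|_\infty\le e^H$, so they also satisfy the assumptions of \cite{WWR}. Some restriction on $\lambda$ is needed in \eqref{eq:lower2}, because for $\lambda=0$ the initial state affects only the first increment. The case $\lambda=0$ of \eqref{eq:lower1} corresponds to the results of \cite{Zhilova}.

\subsection{A general smoothing inequality and transform estimates}\label{sec:general}

The next theorem involves no Markov chain. Its proof is in Appendix \ref{app:smooth}.

\begin{theorem}[Smoothing inequality with frequencies in a polytope]\label{thm:smooth}
There is a universal constant $C_0$ with the following property. Let $W$ be a bounded random vector in $\R^d$, and let $F(z)=e^{-z\cdot z/2}\,\E e^{z\cdot W}$ for $z\in\CC^d$. Given $R\ge C_0\sqrt d$ and unit vectors $v_1,\dots,v_J\in\R^d$, set $\Omega=\{\xi\in\R^d:\max_l|\xi\cdot v_l|\le R\}$ and
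\[
\cI=\E\big[|F(2G)-1|^2\,\one\{|G|\le R\}\big],\qquad
\cT=\vol(\BB_R)\int_{\Omega\setminus\BB_{R/100}}|\E e^{\ii\xi\cdot W}|\,d\xi.
\]
Then
\begin{equation}\label{eq:smooth}
\dC(W,Z)\lesssim\sqrt{\cI}+\cT+\frac d{R^2}+\frac{d^{1/4}\log(edJ)}R.
\end{equation}
\end{theorem}

Arguments of Esseen's type add to $W$ a noise vector whose characteristic function has bounded support. With support in $\BB_R$, the usual kernels have standard deviation at least of order $\sqrt d/R$ in each direction. With support in $\Omega$, the order $\sqrt{\log(edJ)}/R$ is possible. A second gain occurs when the noise is removed. We control its second moment matrix given the \emph{smoothed} vector, and so we pay only for its size in one direction, not for its Euclidean norm.

The polytope will be determined by the quartic form
\begin{equation}\label{eq:Q}
\cQ(z)=\sum_{i=1}^n\E_\mu\frac{|z\cdot X_i|^4}{|X_i|^2},\qquad z\in\CC^d,
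\end{equation}
where $0/0=0$. By \eqref{eq:X}, $\cQ(z)\le|z|^4$ and $\E\cQ(G)=2d$. Thus $\cQ$ is smaller than $|z|^4$ by a factor of order $d$ in typical directions. The next result, proved in Appendix \ref{app:transform}, retains this gain.

\begin{proposition}[Transform estimates]\label{prop:transform}
Under the assumptions of Theorem \ref{thm:quenched}, the following hold with universal constants $c_1,C_1>0$.
\begin{enumerate}
\item[(a)] On $\{z\in\CC^d:|z|<c_1/\eps\}$ there is a holomorphic function $\Psi$, with $\Psi(0)=0$, such that
\[
\E_se^{z\cdot W_n}=e^{z\cdot z/2+\Psi(z)}\{1+h(s,z)\},\qquad
|\nabla\Psi(z)|+\|h(\cdot,z)\|_2\le C_1\eps\,\cQ(z)^{1/2}.
\]
\item[(b)] For every $\xi\in\R^d$,
\[
\Big(\int_\cS|\E_se^{\ii\xi\cdot W_n}|^2\mu(ds)\Big)^{1/2}\le\exp\{-c_1|\xi|^2+C_1\eps^2\cQ(\xi)\}.
\]
\end{enumerate}
\end{proposition}

Part (a) uses Nagaev's operator method \cite{Nagaev} in a sequential form, in the spirit of \cite{DH}. Part (b) places no restriction on $|\xi|$. This is essential, because $\Omega$ extends far beyond the ball on which perturbation theory applies.

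\section{Application to the linear term in TD learning}\label{sec:TD}

We use the setting of \cite[Section 4]{WWR}. The data are bounded features $\phi:\cS\to\R^d$, a bounded reward $r$ and a discount factor $\gamma\in[0,1)$. Put $A_t=\phi(s_{t-1})\{\phi(s_{t-1})-\gamma\phi(s_t)\}^\top$ and $b_t=\phi(s_{t-1})r(s_{t-1})$, and let $\theta^\star$ solve $A\theta^\star=\E_\mu b_1$, where $A=\E_\mu A_1$. The TD iterates are $\theta_t=\theta_{t-1}-\eta_t(A_t\theta_{t-1}-b_t)$, and $\bar\theta_T$ is the average of the first $T$ of them. Write $g(s_{t-1},s_t)=A_t\theta^\star-b_t$. The leading term of $\sqrt T(\bar\theta_T-\theta^\star)$ is
\[
L_T=-\frac1{\sqrt T}\sum_{t=1}^TQ_t\,g(s_{t-1},s_t),\qquad Q_t=\eta_t\sum_{j=t}^T\prod_{k=t+1}^j(I_d-\eta_kA).
\]
Suppose, as in \cite{WWR}, that $\sup_s\dTV(P^t(s,\cdot),\mu)$ decays geometrically. With $\bar g(s)=\E_sg(s,s_1)$, the function $u=\sum_{k\ge0}\cP^k\bar g$ is then bounded and solves $u-\cP u=\bar g$. Define
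\[
m(s,s')=g(s,s')+u(s')-u(s),\qquad\Gamma=\E_\mu[m(s_0,s_1)m(s_0,s_1)^\top],\qquad\Lambda_T=\frac1T\sum_{t=1}^TQ_t\Gamma Q_t^\top.
\]
Let $L_T^\circ$ be defined like $L_T$, with $m$ in place of $g$.

\begin{corollary}[Gaussian approximation of the linear term]\label{cor:TD}
In this setting, suppose that Assumption \ref{as:chain} holds and $\Lambda_T$ is invertible. Let $M=\max_t\sup|\Lambda_T^{-1/2}Q_tm|$ and
\[
V=\|\Lambda_T^{-1/2}\|\,\sup|u|\,\Big(\|Q_1\|+\|Q_T\|+\sum_{t<T}\|Q_{t+1}-Q_t\|\Big).
\]
Then
\begin{align*}
\dC(L_T^\circ,\mathcal N(0,\Lambda_T))&\lesssim M\sqrt{\frac d{(1-\lambda)T}}+\frac{M^2H}{(1-\lambda)T},\\
\dC(L_T,\mathcal N(0,\Lambda_T))&\le\dC(L_T^\circ,\mathcal N(0,\Lambda_T))+\frac{Cd^{1/4}V}{\sqrt T}.
\end{align*}
\end{corollary}

See Appendix \ref{app:TD} for the proof. For a fixed model with $\Gamma\succ0$ and the stepsizes $\eta_t=\eta_0t^{-\alpha}$ of \cite{WWR}, the estimates in Appendix A of that paper give $M=O(1)$ and $V=O(\log T)$. The martingale part therefore converges at the rate $T^{-1/2}$.

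We do not claim this rate for $\bar\theta_T$ itself. The matrix $\Lambda_T$ differs from its limit by order $T^{\alpha-1}$ \cite{WWR}, and in linear stochastic approximation Markovian noise can create a bias of order $T^{1/2-\alpha}$ \cite{CQZ}. Corollary \ref{cor:TD} shows that the martingale approximation is not what limits the overall rate.

\section{Discussion and future directions}

We have identified, up to universal constants, the worst-case convex distance between a bounded Markov chain induced martingale and its Gaussian approximation. Three questions remain. First, for independent summands boundedness can be replaced by a fourth moment \cite{Zhilova}, and it would be useful to have such an extension under a spectral gap. Second, our lower bounds use functions $f_i$ that vary with time, and we have not determined the worst case for time-invariant functions. Third, inference requires an estimate of $\Sigma_n$, and we do not know whether a data-driven approximation can attain the accuracy \eqref{eq:main}.

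\appendix

\section{Preliminary facts}

\subsection{Blocks of the Markov chain}\label{app:blocks}

Set $X_i=0$ for $i>n$, and define
\[
L=10\lceil\tau\rceil,\quad N=\lceil n/L\rceil,\quad y_j=s_{jL},\quad I_j=\{(j-1)L+1,\dots,jL\},\quad B_j=\sum_{i\in I_j}X_i.
\]
Let $\cK=\cP^L$, $\Pi g=\mu(g)$ and $\theta=1/100$. The operator $\cK-\Pi$ has norm at most $\lambda^L\le e^{-10}$ on $L^2(\mu)$ and at most $2$ on $L^1(\mu)$. By the Riesz--Thorin theorem, its norm on $L^{4/3}(\mu)$ is at most $(2e^{-10})^{1/2}<\theta$. Hence, for complex-valued $g$,
\begin{equation}\label{eq:contract}
\|\cK g\|_p\le\theta\|g\|_p\qquad\text{if }\mu(g)=0\text{ and }p\in\{4/3,2\}.
\end{equation}

For $z\in\CC^d$, put $S_j=z\cdot B_j$, $[S_j]=\sum_{i\in I_j}|z\cdot X_i|^2$ and $q_j=\E_\mu([S_j]^2)$. By \eqref{eq:eps}, $\sum_{i\in I_j}|X_i|^2\le10\eps^2$. The Cauchy--Schwarz inequality therefore gives $[S_j]^2\le10\eps^2\sum_{i\in I_j}|z\cdot X_i|^4/|X_i|^2$. Together with \eqref{eq:X}, this yields
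\begin{equation}\label{eq:block}
\sum_j\|S_j\|_2^2=|z|^2,\qquad[S_j]\le10\eps^2|z|^2,\qquad\sum_jq_j\le10\eps^2\cQ(z)\le10\eps^2|z|^4.
\end{equation}
For a random variable $Y$, let $\cE_jY$ denote the function $s\mapsto\E_\mu[Y\mid y_{j-1}=s]$. The next lemma is proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
For every $z\in\CC^d$, $\|S_j\|_4\le3q_j^{1/4}$. There is a universal $c_0\in(0,1)$ such that, if $\eps|z|\le c_0$, then
\[
\|e^{S_j}-1\|_4\lesssim q_j^{1/4},\qquad\|e^{S_j}-1-S_j\|_2\lesssim q_j^{1/2},\qquad\|\cE_j[(e^{S_j}-1)Y]\|_p\le\theta\|Y\|_p
\]
for every random variable $Y$ and $p\in\{4/3,2\}$.
\end{lemma}

\subsection{Other basic facts}

\begin{theorem}[Burkholder \cite{Burkholder}]\label{thm:Burkholder}
For martingale differences $D_i$ in a Hilbert space and $p\ge2$, we have $\E|\sum_iD_i|^p\le(p-1)^p\,\E(\sum_i|D_i|^2)^{p/2}$.
\end{theorem}

\begin{theorem}[Ball \cite{Ball}; see {\cite[Proposition 1.1 and Theorem 1.2]{Raic}}]\label{thm:shell}
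For a convex set $A\subset\R^d$ and $a>0$, let $A^a=\{x:\mathrm{dist}(x,A)\le a\}$ and $A^{-a}=\{x:x+\BB_a\subset A\}$. Then $\PP(Z\in A^a\setminus A^{-a})\le\gamma_da$, where $\gamma_d\lesssim d^{1/4}$.
\end{theorem}

\begin{theorem}[Gaussian concentration; see {\cite[Theorem 5.6]{BLM}}]\label{thm:conc}
If $g:\CC^d\to\R$ is $1$-Lipschitz, then $\PP(g(G)>\E g(G)+t)\le e^{-t^2}$ for all $t\ge0$.
\end{theorem}

We also use two elementary facts. First, for nonnegative sequences and $p\ge1$, the triangle inequality in $\ell^p$ shows that
\begin{equation}\label{eq:recursion}
x_N=0,\quad x_{j-1}\le\tfrac12x_j+b_j\ \ (1\le j\le N)\qquad\Longrightarrow\qquad\sum_{j=0}^Nx_j^p\le2^p\sum_{j=1}^Nb_j^p.
\end{equation}
Second, for each $a>0$ there is $C(a)$ such that $R\ge C(a)\sqrt d$ implies
\begin{equation}\label{eq:volume}
\vol(\BB_R)\Big\{(2\pi)^{d/2}e^{-aR^2}+\int_{|\xi|>R/100}e^{-a|\xi|^2}d\xi\Big\}\le R^{-2}.
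\end{equation}
Indeed, the integral is at most $(2\pi/a)^{d/2}e^{-aR^2/20000}$, and $\vol(\BB_R)\le(\pi/b)^{d/2}e^{bR^2}$ for every $b>0$. It suffices to take $b=a/40000$.

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

We need two lemmas, which are proved in Appendices \ref{app:kernel} and \ref{app:coupling}. The first constructs the noise, and the second removes it.

\begin{lemma}\label{lem:kernel}
Given unit vectors $v_1,\dots,v_J\in\R^d$, there are a number $\ell\ge1$ with $\ell^2\lesssim\log(edJ)$ and a probability density $K$ in the Schwartz class such that $\widehat K$ is supported in $\{\xi:\max_l|\xi\cdot v_l|\le\ell\}$ and
\begin{equation}\label{eq:kernel}
\int(1+|w|^2)^2\,|K(w)-\varphi(w)|\,dw\le1.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:coupling}
Let $W$ and $Y=W+\eta$ be random vectors in $\R^d$, with $\E|\eta|^2<\infty$. Suppose that, for some $a,\beta>0$,
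\[
\dTV(Y,Z)\le\beta,\qquad\|\E[\eta\eta^\top\mid W]\|\le a^2\ \text{ a.s.},\qquad\PP\big(\|\E[\eta\eta^\top\mid Y]\|>a^2\big)\le\beta.
\]
Then $\dC(W,Z)\le2\beta+6\gamma_da$.
\end{lemma}

Let $\beta$ be the right-hand side of \eqref{eq:smooth}. Take $\ell$ and $K$ from Lemma \ref{lem:kernel}, and put $\sigma=\ell/R$. We may assume $\beta\le1$, and hence $\cI\le1$. We take $C_0\ge2$, so that $d\le R^2/4$ and
\begin{equation}\label{eq:sigma}
\sigma+\sigma^2\sqrt d\lesssim\ell^2/R\lesssim\beta,\qquad\sigma^2d\le\ell^2\beta.
\end{equation}
The proof has four steps. We construct a smooth signed density $\rho$, show that it approximates the law $P_W$ of $W$ at frequencies in $\Omega$, and then verify the two probability bounds required by Lemma \ref{lem:coupling}.

\paragraph{Step 1: a signed density.}
We use the correspondence between monomials and Hermite polynomials \cite{Bargmann}. Write $F(z)=\sum_\alpha c_\alpha z^\alpha$. The coefficients are real and the constant term is $1$. Let $F_k$ be the homogeneous part of degree $k$, and set
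\[
a_k=\E|F_k(G)|^2=\sum_{|\alpha|=k}\alpha!\,c_\alpha^2.
\]
Homogeneous parts of different degrees are orthogonal on every sphere of $\CC^d$ centered at the origin, and $|G|^2$ has the $\mathrm{Gamma}(d,1)$ law. Therefore
\begin{equation}\label{eq:I}
\cI=\sum_{k\ge1}4^ka_k\,p_{d+k},\qquad p_m=\PP(\mathrm{Gamma}(m,1)\le R^2)\ge e^{-R^2}\frac{R^{2m}}{m!}.
\end{equation}
Let $D=\lfloor R^2/4\rfloor$. For $k\le D$, Markov's inequality gives $p_{d+k}\ge1/2$. Thus $\sum_{k=1}^D4^ka_k\le2\cI$.

Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials, which are orthogonal under $\varphi$ with squared norms $\alpha!$. Define
\[
\rho=\varphi\sum_{|\alpha|\le D}c_\alpha\mathrm{He}_\alpha,\qquad\rho^*=\varphi\sum_{|\alpha|\le D}2^{|\alpha|}c_\alpha\mathrm{He}_\alpha.
\]
By the Cauchy--Schwarz inequality, $\|\rho-\varphi\|_{L^1}\le\sqrt\cI$ and $\|\rho^*\|_{L^1}\le\sqrt3$. Moreover,
\begin{equation}\label{eq:rhohat}
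\widehat\rho(\xi)=e^{-|\xi|^2/2}\sum_{k\le D}F_k(\ii\xi)=e^{-3|\xi|^2/8}\,\widehat{\rho^*}(\xi/2).
\end{equation}
So $\rho$ is a signed mixture of translates of $\varphi_{\sqrt3/2}$, and the mixing measure has total variation at most $\sqrt3$. Now $\|x\cdot\nabla\varphi\|_{L^1}\le|x|$ for each fixed $x$, $\|\mathsf{Tr}\,\nabla^2\varphi\|_{L^1}\le\sqrt{2d}$ and $\int\|\nabla^2\varphi\|\le d+1$. Using the heat equation for the middle bound, we obtain
\begin{equation}\label{eq:rhosmooth}
\|\rho(\cdot-x)-\rho\|_{L^1}\lesssim|x|,\qquad\|\varphi_\sigma*\rho-\rho\|_{L^1}\lesssim\sigma^2\sqrt d,\qquad\int\|\nabla^2\rho\|\lesssim d.
\end{equation}

\paragraph{Step 2: comparison of Fourier transforms.}
The Cauchy--Schwarz inequality gives $|F_k(z)|^2\le a_k|z|^{2k}/k!$. Also $(d+k)!/k!\le2^{d+k}d!\le2^kR^{2d}$. Hence \eqref{eq:I} and $\cI\le1$ imply
\[
|F_k(z)|^2\le2^{-k}e^{R^2}(|z|/R)^{2k},\qquad k\ge1.
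\]
If $|z|\le R/100$ and $k>D$, the right-hand side is at most $2^{-k}e^{R^2}10^{-R^2}\le2^{-k}e^{-R^2}$. Since $\E e^{\ii\xi\cdot W}=e^{-|\xi|^2/2}F(\ii\xi)$, it follows that
\[
|\E e^{\ii\xi\cdot W}-\widehat\rho(\xi)|\le3e^{-R^2/2}e^{-|\xi|^2/2}\qquad\text{for }|\xi|\le R/100.
\]
For larger $|\xi|$ we use $|\widehat\rho(\xi)|\le\sqrt3e^{-3|\xi|^2/8}$, which follows from \eqref{eq:rhohat}. If $C_0$ is large enough, \eqref{eq:volume} gives
\[
\vol(\BB_R)\int_\Omega|\E e^{\ii\xi\cdot W}-\widehat\rho(\xi)|\,d\xi\lesssim\cT+R^{-2}\le\beta.
\]
Let $g$ be a polynomial multiple of $K$. The Fourier transform of $g_\sigma$ is supported in $\Omega$ and bounded by $\|g\|_{L^1}$. By Fourier inversion,
\begin{equation}\label{eq:bandlimit}
\vol(\BB_R)\,\sup_y|g_\sigma*P_W(y)-g_\sigma*\rho(y)|\lesssim\beta\,\|g\|_{L^1}.
\end{equation}

\paragraph{Step 3: the law of the smoothed vector.}
Let $\zeta$ have density $K$ and be independent of $W$. Then $Y=W+\sigma\zeta$ has density $p=K_\sigma*P_W$. By \eqref{eq:kernel}, \eqref{eq:rhosmooth} and \eqref{eq:sigma},
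\[
\|K_\sigma*\rho-\rho\|_{L^1}\le\|\varphi_\sigma*\rho-\rho\|_{L^1}+\int|K-\varphi|(w)\,\|\rho(\cdot-\sigma w)-\rho\|_{L^1}\,dw\lesssim\sigma^2\sqrt d+\sigma\lesssim\beta.
\]
Together with \eqref{eq:bandlimit} and $\|\rho-\varphi\|_{L^1}\le\beta$, this yields $\int_{\BB_R}|p-\varphi|\lesssim\beta$. Since $\PP(|Z|>R)\le d/R^2$, we conclude that
\begin{equation}\label{eq:TVY}
\dTV(Y,Z)=\int(\varphi-p)_+\lesssim\beta,\qquad\PP(|Y|>R)\lesssim\beta.
\end{equation}

\paragraph{Step 4: the noise given the smoothed vector.}
Let $\Xi=\E[\zeta\zeta^\top]$, so that $\|\Xi-I_d\|\le1$ by \eqref{eq:kernel}. The matrix-valued kernel $K^\#(w)=(ww^\top-\Xi)K(w)$ has integral zero and satisfies
\[
K^\#_\sigma*P_W(y)=p(y)\big\{\E[\zeta\zeta^\top\mid Y=y]-\Xi\big\}.
\]
Insert the decomposition
\[
K^\#(w)=\nabla^2\varphi(w)+(I_d-\Xi)\varphi(w)+(ww^\top-\Xi)(K-\varphi)(w)
\]
into $K^\#_\sigma*\rho(y)=\int K^\#(w)\{\rho(y-\sigma w)-\rho(y)\}\,dw$. After two integrations by parts, the first summand contributes $\sigma^2\varphi_\sigma*\nabla^2\rho(y)$. The other two are bounded as in Step 3. Thus
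\[
\int\|K^\#_\sigma*\rho\|\lesssim\sigma^2d+\sigma^2\sqrt d+\sigma\lesssim\ell^2\beta.
\]
For every unit vector $v$ we have $\|v^\top K^\#v\|_{L^1}\le4$. Since \eqref{eq:bandlimit} is uniform in $y$ and $v$, it gives
\[
\E\big[\|\E[\zeta\zeta^\top\mid Y]-\Xi\|\,\one\{|Y|\le R\}\big]=\int_{\BB_R}\|K^\#_\sigma*P_W\|\lesssim\ell^2\beta.
\]
Markov's inequality, $\|\Xi\|\le2$ and \eqref{eq:TVY} now show that $\PP(\|\E[\zeta\zeta^\top\mid Y]\|>3\ell^2)\lesssim\beta$. Lemma \ref{lem:coupling} applies with $\eta=\sigma\zeta$, $a=\sqrt3\,\ell^2/R$ and $C\beta$ in place of $\beta$. Since $\gamma_d\ell^2/R\lesssim\beta$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:transform}}\label{app:transform}

We use the notation of Appendix \ref{app:blocks}, and $\E$ stands for $\E_\mu$.

\paragraph{Part (a): the recursion.}
Let $|z|<c_0/\eps$, $E_j=e^{S_j}-1$ and $\bar q=\sum_jq_j$. Inside an expectation, $h_j$ stands for $h_j(y_j)$. Starting from $h_N=0$, define for $j=N,\dots,1$
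\begin{equation}\label{eq:h}
w_j=\cE_j[E_j(1+h_j)],\qquad\alpha_j=\mu(w_j),\qquad h_{j-1}=\frac{\cK h_j+w_j-\alpha_j}{1+\alpha_j}.
\end{equation}
Suppose that $\mu(h_j)=0$ and $\|h_j\|_2\le1$. Lemma \ref{lem:moments} gives $|\alpha_j|\le\|w_j\|_2\le2\theta$. Then $\mu(h_{j-1})=0$, and $\|h_{j-1}\|_2\le3\theta/(1-2\theta)\le1$ by \eqref{eq:contract}. By induction the recursion is well defined and these bounds hold for all $j$. Because the $B_j$ are bounded, each $h_j$ is a holomorphic function of $z$ with values in $L^\infty(\mu)$.

The recursion says that $\cE_j[e^{S_j}(1+h_j)]=(1+\alpha_j)(1+h_{j-1})$. By the Markov property, $\E_se^{z\cdot W_n}=(1+h_0(s))\prod_j(1+\alpha_j)$. This is the claimed factorization, with
\[
h(\cdot,z)=h_0,\qquad\Psi(z)=\sum_{j=1}^N\log(1+\alpha_j)-\frac{z\cdot z}2.
\]
Since $\cE_jS_j=0$, Lemma \ref{lem:moments} gives $\|w_j\|_2\le Cq_j^{1/2}+\theta\|h_j\|_2$. Hence $\|h_{j-1}\|_2\le\frac12\|h_j\|_2+Cq_j^{1/2}$. Using \eqref{eq:recursion}, and also $|\alpha_j|\le2\|E_j\|_2$, we get
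\begin{equation}\label{eq:hbound}
\sum_{j=0}^N\|h_j\|_2^2\lesssim\bar q,\qquad|\alpha_j|\lesssim q_j^{1/4}.
\end{equation}
As $\bar q\le10\eps^2\cQ(z)$, this proves the bound on $h(\cdot,z)$.

\paragraph{Part (a): the derivative.}
Fix a unit vector $u\in\CC^d$. A dot denotes the derivative in the direction $u$, and $U_j=u\cdot B_j$. Applying \eqref{eq:block} and the first claim of Lemma \ref{lem:moments} to $u$ gives
\begin{equation}\label{eq:U}
\sum_j\|U_j\|_2^2=1,\qquad\sum_j\|U_j\|_4^4\lesssim\eps^2.
\end{equation}
Differentiating \eqref{eq:h} and using $\cE_jU_j=0$, we find
\begin{align}
\dot w_j&=\cE_j\big[U_jE_j+U_jh_j+E_j(U_jh_j+\dot h_j)\big],\label{eq:wdot}\\
(1+\alpha_j)\dot h_{j-1}&=\cK\dot h_j+\dot w_j-\dot\alpha_j(1+h_{j-1}).\label{eq:hdot}
\end{align}
Put $b_j=\|U_j\|_2\|E_j\|_4+2\|U_j\|_4\|h_j\|_2$. By H\"older's inequality and Lemma \ref{lem:moments},
\[
|\dot\alpha_j|\le\|\dot w_j\|_{4/3}\le b_j+\theta\|\dot h_j\|_{4/3}.
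\]
Since $\mu(\dot h_j)=0$, \eqref{eq:contract} and \eqref{eq:hdot} give $\|\dot h_{j-1}\|_{4/3}\le\frac12\|\dot h_j\|_{4/3}+4b_j$. H\"older's inequality for sequences, with \eqref{eq:hbound} and \eqref{eq:U}, gives
\[
\Big(\sum_jb_j^{4/3}\Big)^{3/4}\lesssim\bar q^{1/4}+\eps^{1/2}\bar q^{1/2}\lesssim\bar q^{1/4},
\]
because $\eps^{1/2}\bar q^{1/4}\lesssim\eps|z|\le1$. By \eqref{eq:recursion},
\begin{equation}\label{eq:dots}
\Big(\sum_j\big(b_j+\|\dot h_j\|_{4/3}+|\dot\alpha_j|\big)^{4/3}\Big)^{3/4}\lesssim\bar q^{1/4}.
\end{equation}

By \eqref{eq:X}, $\sum_j\E[U_jS_j]=u\cdot z$. Hence
\[
\dot\Psi=\sum_j\big(\dot\alpha_j-\E[U_jS_j]\big)-\sum_j\frac{\alpha_j\dot\alpha_j}{1+\alpha_j}.
\]
Integrating \eqref{eq:wdot} shows that $\dot\alpha_j-\E[U_jS_j]=\E[U_j(E_j-S_j+h_j)]+\E[E_j(U_jh_j+\dot h_j)]$. Consequently,
\[
|\dot\Psi|\lesssim\sum_j\|U_j\|_2\big(q_j^{1/2}+\|h_j\|_2\big)+\sum_jq_j^{1/4}\big(b_j+\|\dot h_j\|_{4/3}+|\dot\alpha_j|\big)\lesssim\bar q^{1/2}.
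\]
The last step uses \eqref{eq:hbound} and \eqref{eq:U} for the first sum, and \eqref{eq:dots} for the second. Taking the supremum over $u$ completes part (a).

\paragraph{Part (b).}
Now $z=\xi$ is real, and so are the $S_j$. Put $g_j(s)=\E[\exp(\ii\sum_{k>j}S_k)\mid y_j=s]$. The norms $\|g_j\|_2$ are nondecreasing in $j$ and equal $1$ for $j\ge N$. We must bound $\|g_0\|_2$, which we may assume to be positive. Fix $j\in\{1,\dots,N\}$ and set
\[
\delta_j=1-\frac{\|g_{j-1}\|_2^2}{\|g_{j+1}\|_2^2},\quad\sigma_j=\|S_j\|_2,\quad T=S_j+S_{j+1},\quad t=\|T\|_2,\quad r=(q_j+q_{j+1})^{1/2}.
\]
Then $t^2=\sigma_j^2+\sigma_{j+1}^2$. By Lemma \ref{lem:moments}, each of $\sigma_j^2$, $\|S_j\|_4^2$ and $\|T\|_4^2$ is at most $Cr$. We claim that
\begin{equation}\label{eq:loss}
\sigma_j^2\le\tfrac14(\sigma_j^2+\sigma_{j+1}^2)+C(\delta_j+q_j+q_{j+1}).
\end{equation}

For any $f,f'\in L^2(\mu)$, conditioning on $y_{j-1}$ and applying \eqref{eq:contract} gives
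\begin{equation}\label{eq:poincare}
\|f(y_{j+1})-f'(y_{j-1})\|_2^2\ge\|f\|_2^2-\|\cK^2f\|_2^2\ge\tfrac12\|f-\mu(f)\|_2^2.
\end{equation}
Let $\psi=g_{j+1}/\|g_{j+1}\|_2$ and $\psi'=g_{j-1}/\|g_{j+1}\|_2$. Then $\psi'(y_{j-1})=\E[e^{\ii T}\psi(y_{j+1})\mid y_{j-1}]$, so
\[
\|e^{\ii T}\psi(y_{j+1})-\psi'(y_{j-1})\|_2^2=\delta_j.
\]
Applied to $|\psi|$ and $|\psi'|$, \eqref{eq:poincare} gives $1-\mu(|\psi|)^2\le2\delta_j$. Write $\psi=|\psi|\omega$ with $|\omega|=1$. Then $\|\psi-\omega\|_2^2=2\{1-\mu(|\psi|)\}\le4\delta_j$, and hence
\begin{equation}\label{eq:phase}
\|e^{\ii T}\omega(y_{j+1})-\psi'(y_{j-1})\|_2\le3\sqrt{\delta_j}.
\end{equation}
Decompose $\omega=a+\omega^\perp$ with $a=\mu(\omega)$, and let $w=\|\omega^\perp\|_2$. Since $\|e^{\ii T}-1\|_2\le t$, \eqref{eq:poincare} and \eqref{eq:phase} imply $w\le5\sqrt{\delta_j}+2t$. Also $1-w\le|a|\le1$.

By the martingale property, $\E[S_j\psi'(y_{j-1})]=\E S_j=0$ and $\E[S_jT]=\sigma_j^2$. Thus \eqref{eq:phase} bounds by $3t\sqrt{\delta_j}$ the modulus of
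\begin{align*}
\E[S_je^{\ii T}\omega(y_{j+1})]={}&\ii a\sigma_j^2+a\,\E[S_j(e^{\ii T}-1-\ii T)]\\
&+\E[S_j\,\cK\omega^\perp(y_j)]+\E[S_j(e^{\ii T}-1)\omega^\perp(y_{j+1})].
\end{align*}
The last three terms have modulus at most $Ctr$, $\theta tw$ and $Crw$, respectively. Since $\sigma_j^2\le|a|\sigma_j^2+Crw$, we obtain
\[
\sigma_j^2\le3t\sqrt{\delta_j}+Ctr+(\theta t+Cr)(5\sqrt{\delta_j}+2t).
\]
As $2\theta<1/4$, Young's inequality gives \eqref{eq:loss}.

Summing \eqref{eq:loss} over $j$ and using \eqref{eq:block} yields $|\xi|^2\lesssim\sum_j\delta_j+\eps^2\cQ(\xi)$. Finally, $\delta_j\le2\log\|g_{j+1}\|_2-2\log\|g_{j-1}\|_2$, so
\[
\sum_j\delta_j\le-2\log\|g_0\|_2-2\log\|g_1\|_2\le-4\log\|g_0\|_2.
\]
This proves part (b). \qed

\subsection{Proof of Theorem \ref{thm:quenched}}\label{app:quenched}

Let $\delta=\eps\sqrt d$ and $R=c_2/\eps$. The universal constant $c_2$ is chosen so that $3c_2<c_1$ and $C_1c_2^2\le c_1/2$, and so that one further condition in Step 2 holds. Since $\Delta\le1$, we may assume that $\delta$ is below any given universal constant. Then $R/\sqrt d=c_2/\delta$ is as large as we need. We apply Theorem \ref{thm:smooth} to the chain started at $s$, and write $F_s$, $\cI(s)$, $\cT(s)$ for the resulting quantities.

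\paragraph{Step 1: choice of the polytope.}
The measure $\kappa(A)=\sum_i\E_\mu[|X_i|^2\one\{X_i/|X_i|\in A\}]$ on the unit sphere has mass $d$ and satisfies
\[
\int vv^\top\kappa(dv)=I_d,\qquad\cQ(z)=\int|z\cdot v|^4\kappa(dv).
\]
Apply Carath\'eodory's theorem to the compact set $\{v^{\otimes4}:|v|=1\}\subset\R^{d^4}$. It provides $J\le d^4+1$ unit vectors $v_l$ and weights $\kappa_l\ge0$ such that $\int v^{\otimes4}\kappa(dv)=\sum_l\kappa_lv_l^{\otimes4}$. Contracting two indices gives $\sum_l\kappa_lv_lv_l^\top=I_d$. Let $\Omega$ be the polytope defined by these vectors and $R$. For $\xi\in\Omega$,
\[
\cQ(\xi)=\sum_l\kappa_l(\xi\cdot v_l)^4\le R^2\sum_l\kappa_l(\xi\cdot v_l)^2=R^2|\xi|^2.
\]
By Minkowski's inequality, Proposition \ref{prop:transform}(b) and \eqref{eq:volume},
\begin{equation}\label{eq:Tbound}
\|\cT\|_2\le\vol(\BB_R)\int_{|\xi|>R/100}e^{-c_1|\xi|^2/2}\,d\xi\le R^{-2}\lesssim\delta.
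\end{equation}

\paragraph{Step 2: Gaussian moments of $\Psi$.}
We use the rotation argument of Maurey and Pisier \cite{Pisier}, restricted to a ball. Let $G'$ be an independent copy of $G$, and let $\mathcal D=\{|G|^2+|G'|^2\le2R^2\}$. Put $G_t=G\sin t+G'\cos t$ and $G_t'=G\cos t-G'\sin t$. The map $(G,G')\mapsto(G_t,G_t')$ preserves both the joint law and the event $\mathcal D$. On $\mathcal D$ we have $|2G_t|\le3R<c_1/\eps$ and
\[
\Psi(2G)-\Psi(2G')=2\int_0^{\pi/2}\nabla\Psi(2G_t)\cdot G_t'\,dt.
\]
The average of $\Psi(2e^{\ii\vartheta}G')$ over $\vartheta\in[0,2\pi]$ is $\Psi(0)=0$, and $\PP(|G'|\le R)\ge1/2$. For a nonnegative increasing convex function $\Upsilon$, two applications of Jensen's inequality therefore give
\begin{align}
\tfrac12\E\big[\Upsilon(|\Psi(2G)|)\one\{|G|\le R\}\big]&\le\E\big[\Upsilon(|\Psi(2G)-\Psi(2G')|)\one_{\mathcal D}\big]\nonumber\\
&\le\E\big[\Upsilon(\pi|\nabla\Psi(2G)\cdot G'|)\one\{|G|^2\le2R^2\}\big].\label{eq:pisier}
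\end{align}
Given $G$, the variable $\nabla\Psi(2G)\cdot G'$ is a centered complex Gaussian. By Proposition \ref{prop:transform}(a), its variance is at most $16C_1^2\eps^2\cQ(G)$. So the right-hand side of \eqref{eq:pisier} is at most
\[
C\eps^4\,\E[\cQ(G)^2]\quad\text{if }\Upsilon(x)=x^4,\qquad\qquad 2\,\E\big[e^{C_2\eps^2\cQ(G)}\one\{|G|^2\le2R^2\}\big]\quad\text{if }\Upsilon(x)=e^{4x},
\]
where $C_2=128\pi^2C_1^2$.

The function $\cQ^{1/4}$ is a norm bounded by $|\cdot|$. It is therefore $1$-Lipschitz, and $\E[\cQ(G)^{1/4}]\le(2d)^{1/4}$. By Theorem \ref{thm:conc}, the variable $V=(\cQ(G)^{1/4}-(2d)^{1/4})_+$ satisfies $\PP(V>t)\le e^{-t^2}$. Since $\cQ(G)\le16d+8V^4$, we have $\E[\cQ(G)^2]\lesssim d^2$. Since $V\le|G|$, we also have
\[
\eps^2\cQ(G)\le16\delta^2+16c_2^2V^2\qquad\text{on }\{|G|^2\le2R^2\}.
\]
Our last condition on $c_2$ is $16C_2c_2^2\le1/2$. As $\E e^{V^2/2}\le2$, we conclude that
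\begin{equation}\label{eq:Psimoments}
\E\big[|\Psi(2G)|^4\one\{|G|\le R\}\big]\lesssim\delta^4,\qquad\E\big[e^{4|\Psi(2G)|}\one\{|G|\le R\}\big]\lesssim1.
\end{equation}

\paragraph{Step 3: completing the proof.}
Proposition \ref{prop:transform}(a) gives $|F_s(z)-1|\le e^{|\Psi(z)|}(|\Psi(z)|+|h(s,z)|)$. By Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{eq:Psimoments},
\[
\mu(\cI)\lesssim\E\Big[e^{2|\Psi(2G)|}\big\{|\Psi(2G)|^2+\eps^2\cQ(G)\big\}\one\{|G|\le R\}\Big]\lesssim\delta^2.
\]
The last two terms of \eqref{eq:smooth} are at most $C\delta^2$ and $C\eps d^{1/4}\log(ed)\lesssim\delta$. Taking the $L^2(\mu)$ norm of \eqref{eq:smooth} and using \eqref{eq:Tbound} gives $\|\Delta\|_2\lesssim\delta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By linear invariance, the left-hand side of \eqref{eq:main} equals $\dC(W_n,Z)$. For an integer $b\ge1$, set
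\begin{equation}\label{eq:omega}
\omega(b)=\frac1n\sum_{i\le b\lceil\tau\rceil}M_i^2\le\min\Big\{b\eps^2,\ \bar M^2\sqrt{2b\tau/n}\Big\}.
\end{equation}

\paragraph{Step 1: bounded densities.}
We show that
\begin{equation}\label{eq:bounded}
\dC(W_n,Z)\lesssim\eps\sqrt d+\omega(b)\qquad\text{if }d\nu/d\mu\le e^b.
\end{equation}
We may assume $\omega(b)\le1/2$. Let $n_0=b\lceil\tau\rceil$, $U=\sum_{i\le n_0}X_i$ and $\Lambda=\sum_{i>n_0}\E_\mu[X_iX_i^\top]$. Then $\E_\nu U=0$ and $\E_\nu|U|^2\le\omega(b)$. The matrix $I_d-\Lambda$ is positive semidefinite with trace at most $\omega(b)$, so $\Lambda\succeq I_d/2$.

Let $\Delta'(s)$ be the convex distance between $Z$ and the law of $\Lambda^{-1/2}(W_n-U)$ given $s_{n_0}=s$. Theorem \ref{thm:quenched} applies to the increments $\Lambda^{-1/2}X_i$, $i>n_0$, for which the quantity \eqref{eq:eps} is at most $2\eps^2$. Thus $\|\Delta'\|_2\lesssim\eps\sqrt d$. Take $Z$ independent of the chain. Conditioning on $s_0,\dots,s_{n_0}$ gives
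\[
\dC(W_n,U+\Lambda^{1/2}Z)\le\nu(\cP^{n_0}\Delta')\le\mu(\Delta')+e^b\lambda^{n_0}\|\Delta'\|_2\le2\|\Delta'\|_2.
\]
For any centered $U'$ independent of $Z$, a second-order Taylor expansion of the Gaussian density in $L^1$ gives
\[
\dTV(U'+\Lambda^{1/2}Z,\Lambda^{1/2}Z)\le\E|\Lambda^{-1/2}U'|^2\le2\E|U'|^2.
\]
Apply this to $U'=U$ and to $U'\sim\mathcal N(0,I_d-\Lambda)$. We obtain $\dTV(U+\Lambda^{1/2}Z,Z)\le4\omega(b)$, and \eqref{eq:bounded} follows.

\paragraph{Step 2: finite relative entropy.}
Let $\varrho=d\nu/d\mu$, $A_0=\{\varrho\le1\}$, $A_k=\{e^{k-1}<\varrho\le e^k\}$ for $k\ge1$, and $w_k=\nu(A_k)$. We omit the indices with $w_k=0$. The law $\nu(\cdot\mid A_k)$ has density at most $e^{b_k}$, where $b_k=k+1+\lfloor\log(1/w_k)\rfloor$. Moreover,
\[
\sum_kkw_k\le1+\nu((\log\varrho)_+)\le H+2,\qquad\sum_kw_k\log\frac1{w_k}\le\sum_kw_k(k+1)\log2.
\]
The first bound uses $x\log x\ge-1$. The second is Gibbs' inequality for the weights $2^{-k-1}$. Hence $\sum_kw_kb_k\lesssim1+H$. The convex distance to $Z$ is a convex function of the law, so \eqref{eq:bounded} gives
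\[
\dC(W_n,Z)\lesssim\eps\sqrt d+\sum_kw_k\,\omega(b_k).
\]
The first bound in \eqref{eq:omega} yields $\dC(W_n,Z)\lesssim\eps\sqrt d+\eps^2(1+H)$. This proves \eqref{eq:main}, since we may assume $\eps\le1$. For \eqref{eq:Mbar}, use the second bound in \eqref{eq:omega}, Jensen's inequality, the bound $\eps^2\le\bar M^2\sqrt{2\tau/n}$, and $\min\{1,x\}\le\sqrt x$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The upper bounds are given by Theorem \ref{thm:main}. For \eqref{eq:lower1}, we build a martingale that acquires skewness of constant order within one relaxation time. We then detect the skewness by a coordinatewise Gaussian replacement, a device used for independent summands in \cite[Theorem 1.5]{Zhilova}.

\paragraph{Step 1: a skewed block.}
Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Its first three moments are $0$, $1/2$ and $1/4$. Fix an integer $1\le\ell\le\tau$. The state is a register $s=(s^1,\dots,s^{2\ell})$, and $\mu$ is the law of $2\ell$ independent copies of $\xi$. At time $i$, the first entry is a fresh copy $\xi_i$. With probability $\lambda$ the other entries are obtained by shifting, so that $s_i^{p+1}=s_{i-1}^p$. Otherwise they are redrawn independently, which we call a refresh. Thus $\cP=\lambda\cP_0+(1-\lambda)\Pi$, where $\cP_0$ preserves $\mu$, and Assumption \ref{as:chain} holds with $\nu=\mu$.

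On a block of times, labeled $1,\dots,2\ell$, define
\[
D_i=\xi_i\quad(i\le\ell),\qquad D_i=\xi_iJ_i,\quad J_i=\one\Big\{\sum_{r=1}^\ell s_{i-1}^{\,i-r}>0\Big\}\quad(i>\ell),\qquad B=\sum_{i=1}^{2\ell}D_i.
\]
Each $D_i$ is a function of $(s_{i-1},s_i)$ with conditional mean zero and $|D_i|\le1$. The entry $s_{i-1}^{\,i-r}$ equals $\xi_r$ unless a refresh occurs at one of the times $r+1,\dots,i-1$. In that case it is a redrawn variable, independent of all the $\xi_t$. So $B$ depends only on randomness drawn during the block, and disjoint blocks give independent copies of $B$.

The variance $v=\E B^2$ lies in $[\ell/2,\ell]$, and $\E B^4\lesssim\ell^2$ by Theorem \ref{thm:Burkholder}. The martingale property gives
\[
\E B^3=\sum_i\E D_i^3+3\sum_{t<i}\E[D_tD_i^2]\ge\frac\ell4+\frac32\sum_{i>\ell}\sum_{t<i}\E[D_tJ_i].
\]
For $t>\ell$ the variable $\xi_t$ is independent of $(J_t,J_i)$, so $\E[D_tJ_i]=0$. For $t\le\ell$, given the refresh times, $J_i$ is nondecreasing in $\xi_t$. Hence $\xi_tJ_i$ has nonnegative conditional mean. Keeping only the event that the block has no refresh, we get
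\[
\E B^3\ge\frac\ell4+\frac32\,\ell\,\lambda^{2\ell}\,\E\Big(\sum_{t\le\ell}\xi_t\Big)_+\gtrsim\ell^{3/2}.
\]
For $\ell=1$ the last inequality is trivial. For $\ell\ge2$ it follows from $\lambda^{2\ell}\ge(1-1/\ell)^{2\ell}\ge1/16$ and $\E|\sum_{t\le\ell}\xi_t|\gtrsim\sqrt\ell$. Thus $\beta=B/\sqrt v$ has mean zero, variance one, $\E\beta^3\ge c$ and $\E\beta^4\le C$.

\paragraph{Step 2: choice of parameters.}
Let $k_0$ be a universal integer, to be fixed in Step 3, and put
\[
n_0=\lceil2n/M^2\rceil,\qquad k=\max\{k_0,\lceil n_0/\lfloor\tau\rfloor\rceil\},\qquad\ell=\lceil n_0/k\rceil\le\tau.
\]
If $M\ge4\sqrt d$ and $n\ge4(k_0+2)d$, then $n_0\le k\ell\le2n_0+k_0\le n/(2d)$. We can therefore assign $k$ blocks of length $2\ell$ to each coordinate, with all blocks disjoint. On the blocks of coordinate $a$, let $f_i$ be $\sqrt{n/(kv)}\,D_i$ times the $a$th basis vector. At the remaining times let $f_i=0$. Then $\Sigma_n=I_d$ and $|f_i|^2\le2n/(k\ell)\le M^2$.

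The coordinates $W^1,\dots,W^d$ of $W_n$ are independent, and each is a normalized sum of $k$ independent copies of $\beta$. Since $k\lesssim1+n/(M^2\tau)$, it suffices for \eqref{eq:lower1} to show that
\begin{equation}\label{eq:lowergoal}
\dC(W_n,Z)\gtrsim\sqrt{d'/k},\qquad d'=\min\{d,k\}.
\end{equation}

\paragraph{Step 3: a convex test.}
Replacing the $k$ summands by Gaussians one at a time gives
\begin{equation}\label{eq:lindeberg}
|\E r(W^1)-\E r(Z^1)|\lesssim Ak^{-1/2}\qquad\text{whenever }|r'''(x)|\le A(1+|x|).
\end{equation}
Let $\psi$ be the convex function with $\psi''(x)=e^{-(x-1)^2/2}$, $\psi'(0)=0$ and $\E\psi(Z^1)=0$. Each of its derivatives of positive order is bounded, and $\E\psi'''(Z^1)=\E[Z^1\psi''(Z^1)]>0$. Carry the same replacement to fourth order. At each hybrid sum, the mean of $\psi'''$ is $\E\psi'''(Z^1)+O(k^{-1/2})$. Hence, if $k_0$ is large enough,
\[
\E\psi(W^1)=\frac{\E\beta^3\;\E\psi'''(Z^1)}{6\sqrt k}+O(1/k)\asymp k^{-1/2}.
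\]

Let $\Phi$ be the standard normal distribution function. Put $t=t_0/\sqrt{d'}$ with $t_0\in(0,1]$, and $\chi(x)=\Phi(t\sum_{a\le d'}\psi(x^a))$. This function takes values in $[0,1]$ and has convex sublevel sets, so $\E\chi(W_n)-\E\chi(Z)\le\dC(W_n,Z)$. Define
\[
R_a=\sum_{b<a}\psi(W^b)+\sum_{a<b\le d'}\psi(Z^b),\qquad\Phi_a(y)=\E\Phi(tR_a+y).
\]
Then
\[
\E\chi(W_n)-\E\chi(Z)=\sum_{a\le d'}\big\{\E\Phi_a(t\psi(W^a))-\E\Phi_a(t\psi(Z^a))\big\}.
\]
We have $\E R_a^2\lesssim d'+d'^2/k\lesssim d'$. By Jensen's inequality, $\Phi_a'(0)\ge(2\pi)^{-1/2}e^{-t^2\E R_a^2/2}\ge c$, uniformly in $t_0$. The function $r_a(x)=\Phi_a(t\psi(x))-\Phi_a'(0)\,t\psi(x)$ satisfies $|r_a'''(x)|\lesssim t^2(1+|x|)$. By \eqref{eq:lindeberg}, each term of the last sum is at least $(ct-Ct^2)/\sqrt k$. Taking $t_0$ to be a small universal constant proves \eqref{eq:lowergoal}, and hence \eqref{eq:lower1}.

\paragraph{Step 4: the initial law.}
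Let $\lambda\ge1/2$, so that $\tau\ge2$. In view of \eqref{eq:lower1}, it remains to prove
\begin{equation}\label{eq:lowerH}
\Delta^\star(n,d,M,\lambda,H)\gtrsim\min\{1,M^2\tau H/n\}.
\end{equation}
If $H<8$ or $M^2>n$, this follows from \eqref{eq:lower1}. Assume $H\ge8$ and $M^2\le n$.

We use a version of the reversed winning streak chain \cite{LP}. On $\{0,1,2,\dots\}$, let $\mu_0(x)=(1-\lambda^2)\lambda^{2x}$. The chain moves from $x\ge1$ to $x-1$, and from $0$ to a draw from $\mu_0$. The law $\mu_0$ is stationary. If $\mu_0(g)=0$, then
\[
\|\cP g\|_2^2=\sum_{x\ge1}\mu_0(x)g(x-1)^2=\lambda^2\|g\|_2^2.
\]
Adjoin to the state $x_i$ a uniform vector $\varsigma_i\in\{-1,1\}^d$, drawn independently at each time. This does not change the gap.

Put $x^*=\lfloor\tau H/4\rfloor$ and $b=\lfloor\min\{\tau H/8,n/(2M^2)\}\rfloor$. Let $\nu$ be the stationary law conditioned on $x\ge x^*$. Then
\[
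\log\|d\nu/d\mu\|_\infty=2x^*\log(1/\lambda)\le4x^*/\tau\le H.
\]
Since $x^*-b\ge\tau/2$, the event $\{x\ge x^*-b\}$ has stationary probability $p\le\lambda^\tau\le e^{-1}$. Under $\nu$ it holds surely at times $0,\dots,b$.

For $i\le b$, let $f_i$ be $M\varsigma_i^1\one\{x_{i-1}\ge x^*-b\}$ times the first basis vector. For $i>b$, let
\[
f_i=(n-b)^{-1/2}\,\mathrm{diag}(n-pbM^2,n,\dots,n)^{1/2}\,\varsigma_i,
\]
so that $|f_i|^2\le2d\le M^2$. Then $\Sigma_n=I_d$. Under $\nu$, the first coordinate of $W_n$ is a sum of independent signs with weights at most $M/\sqrt n$. Its variance is $1+v'$, where $v'=(1-p)bM^2/n\le1/2$. The classical Berry--Esseen theorem, applied to the half-space $\{x^1\le1\}$, gives
\[
\Delta^\star(n,d,M,\lambda,H)\ge cv'-\frac{CM}{\sqrt n}\ge c'\min\Big\{1,\frac{M^2\tau H}n\Big\}-\frac{C'M}{\sqrt n}.
\]
By \eqref{eq:lower1}, $M/\sqrt n\lesssim\Delta^\star(n,d,M,\lambda,H)$. This proves \eqref{eq:lowerH}. \qed

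\section{Proof of the result on TD learning}\label{app:TD}

We prove Corollary \ref{cor:TD}. Since $\E_sm(s,s_1)=\bar g(s)+\cP u(s)-u(s)=0$, the functions $f_t=-Q_tm$ satisfy Assumption \ref{as:f} with $n=T$ and $\Sigma_n=\Lambda_T$. The first bound is therefore Theorem \ref{thm:main}.

For the second, $L_T-L_T^\circ=T^{-1/2}\sum_tQ_t\{u(s_t)-u(s_{t-1})\}$. Summation by parts gives $|\Lambda_T^{-1/2}(L_T-L_T^\circ)|\le a$, where $a=V/\sqrt T$. Thus, for every convex set $\mathcal A$,
\[
\{\Lambda_T^{-1/2}L_T^\circ\in\mathcal A^{-a}\}\subset\{\Lambda_T^{-1/2}L_T\in\mathcal A\}\subset\{\Lambda_T^{-1/2}L_T^\circ\in\mathcal A^a\}.
\]
Both $\mathcal A^{-a}$ and $\mathcal A^a$ are convex, so Theorem \ref{thm:shell} completes the proof. \qed

\section{Proof of supporting lemmas}

\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

The first claim is Theorem \ref{thm:Burkholder} with $p=4$. Let $a=\sqrt{10}\,\eps|z|$, so that $[S_j]\le a^2$, and choose $c_0$ so that $8ea\le\theta$. For $r\in\{1,2\}$ and $k\ge r$, Theorem \ref{thm:Burkholder} with $p=4k/r$ gives
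\[
\|S_j^k\|_{4/r}\le(4k)^k\,\|[S_j]^{k/2}\|_{4/r}\le(4k)^ka^{k-r}q_j^{r/4}.
\]
Since $k^k/k!\le e^k$,
\[
\Big\|e^{S_j}-\sum_{k<r}\frac{S_j^k}{k!}\Big\|_{4/r}\le\sum_{k\ge r}(4e)^ka^{k-r}q_j^{r/4}\le2(4e)^rq_j^{r/4}.
\]
This proves the next two claims. The same computation with $r=1$, conditionally on $y_{j-1}$, gives $(\cE_j|e^{S_j}-1|^4)^{1/4}\le8ea\le\theta$. By the conditional H\"older and Jensen inequalities,
\[
|\cE_j[(e^{S_j}-1)Y]|\le\theta\,(\cE_j|Y|^{4/3})^{3/4}\le\theta\,(\cE_j|Y|^p)^{1/p},
\]
and the last claim follows. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

As in Fej\'er's construction, $K$ will be the squared modulus of a Fourier transform. Let $\mathcal F$ be the unitary Fourier transform, and let $\psi_0(\xi)=(2/\pi)^{d/4}e^{-|\xi|^2}$. Then $\psi_0^2$ is the density of $\mathcal N(0,I_d/4)$, and $\mathcal F\psi_0=\sqrt\varphi$. We use the norm
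\[
\|\psi\|_*=\|\psi-\mathsf{Tr}\,\nabla^2\psi\|_{L^2}=\|(1+|w|^2)\mathcal F\psi\|_{L^2}\ge\|\psi\|_{L^2},
\]
for which $\|\psi_0\|_*\lesssim d$.

Fix a smooth function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. For $\ell\ge1$, put $\chi(\xi)=\prod_l\chi_0(\xi\cdot v_l/\ell)$. Then $|\nabla\chi|\lesssim J$ and $|\mathsf{Tr}\,\nabla^2\chi|\lesssim J^2$. Outside $\mathcal B=\{\max_l|\xi\cdot v_l|\ge\ell/4\}$ we have $\chi=1$, and a union bound gives $\int_{\mathcal B}\psi_0^2\le2Je^{-\ell^2/8}$. By the product rule and the Cauchy--Schwarz inequality,
\[
\vartheta:=\|(1-\chi)\psi_0\|_*\lesssim\|(d+|\xi|^2+J^2)\psi_0\one_{\mathcal B}\|_{L^2}\lesssim(d+J^2)\,(Je^{-\ell^2/8})^{1/4}.
\]
Take $\ell^2=C\log(edJ)$ with $C$ large. Then $d^2\vartheta$ is smaller than any prescribed universal constant. In particular $\|\chi\psi_0\|_{L^2}\in[1-\vartheta,1]\subset[1/2,1]$.

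Let $\psi=\chi\psi_0/\|\chi\psi_0\|_{L^2}$ and $K=|\mathcal F\psi|^2$. This is a probability density in the Schwartz class. Its Fourier transform is an autocorrelation of $\psi$, so it has the stated support. Finally $\|\psi-\psi_0\|_*\lesssim d\vartheta$, and hence
\[
\int(1+|w|^2)^2|K-\varphi|\le\|\psi-\psi_0\|_*\big(\|\psi\|_*+\|\psi_0\|_*\big)\le Cd^2\vartheta\le1.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

Let $A$ be a convex set other than $\emptyset$ and $\R^d$. Its signed distance function
\[
u(x)=\max_{|v|=1}\Big\{v\cdot x-\sup_{y\in A}v\cdot y\Big\}
\]
is finite, convex and $1$-Lipschitz, and $\{u<0\}\subset A\subset\{u\le0\}$. If $v_x$ attains the maximum at $x$, then
\begin{equation}\label{eq:subgradient}
u(x')\ge u(x)+v_x\cdot(x'-x)\qquad\text{for all }x'.
\end{equation}
It follows that $\{u\le r\}=\{u\le r+t\}^{-t}$ for $t>0$. By Theorem \ref{thm:shell}, $u(Z)$ has a density bounded by $\gamma_d$. Put
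\[
D(r)=\PP(u(W)\le r)-\PP(u(Z)\le r),\qquad D^*=\sup_r|D(r)|.
\]
Then $|\PP(W\in A)-\PP(Z\in A)|\le D^*$, so it suffices to bound $D^*$.

\paragraph{Upper bound on $D(r)$.}
Let $g(t)=1$ for $t\le a$ and $g(t)=a^2/t^2$ for $t>a$. Condition on $Y$, and apply \eqref{eq:subgradient} at $x=Y$ together with Chebyshev's inequality. On the event $\|\E[\eta\eta^\top\mid Y]\|\le a^2$, this gives $\PP(u(W)\le r\mid Y)\le g(u(Y)-r)$. Hence
\[
\PP(u(W)\le r)\le2\beta+\E g(u(Z)-r)\le2\beta+\PP(u(Z)\le r)+2\gamma_da.
\]
Thus $D(r)\le2\beta+2\gamma_da$.

\paragraph{Lower bound on $D(r)$.}
Let $\tilde g(t)=a^2/(t_+ +2a)^2$. Conditioning on $W$ and applying \eqref{eq:subgradient} at $x=W$ gives
\[
\PP(u(Y)\le r-2a\mid W)\le\tfrac34\one\{u(W)\le r\}+\tilde g(u(W)-r).
\]
The function $\tilde g$ is nonincreasing with values in $[0,1/4]$. Therefore
\[
\E\tilde g(u(W)-r)\le\E\tilde g(u(Z)-r)+\tfrac14D^*\le\tfrac14\PP(u(Z)\le r)+\tfrac12\gamma_da+\tfrac14D^*.
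\]
On the other hand, $\PP(u(Y)\le r-2a)\ge\PP(u(Z)\le r)-2\gamma_da-\beta$. Combining these three inequalities, we get
\[
-D(r)\le\tfrac43\beta+4\gamma_da+\tfrac13D^*.
\]
Together with the upper bound, this yields $D^*\le2\beta+6\gamma_da$. \qed

\end{document}
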